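# On the Efficiency of Pay-as-Bid Competition Among Energy Storage Firms

Claude

*Autonomous unpublished manuscript*

**Abstract**—Storage firms that compete in quantities approach the social optimum as their number grows. We show that price competition can behave very differently. In the market we study, each of at least two firms bids one charge–discharge spread from a continuous range and is paid that spread on its throughput. The net load is known, the generation cost is any finite convex function, and storage has no losses, operating costs or power limits. Let $n$ be the number of net-load peaks and $\sigma$ the largest capacity share. We prove that the optimal cost savings are at most $\ln\frac{n}{1-\sigma}+\frac{e}{e-1}$ times the expected savings at any mixed Nash equilibrium, and that this bound is tight to leading order. For every ownership structure, the ratio can approach the harmonic number $H_n$, even with quadratic costs. Hence, if no firm holds more than half of the capacity, the worst case lies between $H_n$ and $H_n+1.7$, however many firms compete. For strictly convex differentiable costs, $H_n$ is the exact worst case in the limit of small firms. We also give bounds for batteries with a common power-to-energy ratio and efficiency and, for strictly convex differentiable costs, for settlement at marginal prices.

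## I. Introduction

As renewable generation grows, power systems increasingly rely on privately owned storage. A market for storage must pay its owners enough to justify investment, and must also use their capacity whenever doing so lowers the cost of electricity. It is therefore important to know how much of the value of storage survives strategic bidding, and whether the entry of more firms recovers the rest.

For firms that choose quantities, the answer is encouraging. Cournot competition erodes storage profits [2], and welfare tends to its optimum as the number of firms grows [3]. With linear prices and $M$ identical batteries, the ratio of optimal to equilibrium savings, known as the price of anarchy, is at most $1+1/(M(M+2))$ [4], [5]. Nonlinear prices are less well understood. The authors of [5] show that the ratio is unbounded for a single battery, and leave competing batteries open.

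Navon, Belikov, Orda and Levron [1] study firms that choose prices. Each firm bids a single spread, the operator dispatches at least cost, and the firms are paid as bid. They give conditions under which the best responses of two firms cycle forever, and ask how a market should balance storage profit against social welfare. They do not bound the welfare of their market. Since pure equilibria may not exist, such a bound has to cover mixed equilibria.

Related results concern a single good. Pay-as-bid and uniform-price electricity auctions are compared in [6], [7]. The closest welfare guarantee that we know is due to Babaioff, Paes Leme and Sivan [8]: if no seller holds more than a share $\sigma$ of a homogeneous good, best-response dynamics eventually keep welfare within a factor $1+\ln\frac1{1-\sigma}$ of the optimum. Under uncertain demand, competitive sellers post prices inversely proportional to their probability of sale [9], [10], and pay-as-bid pricing can reduce output [11]. Storage differs because one bid applies to several cycles, which interact through shared peaks and valleys. The operator's demand then need not split into independent markets.

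In this paper, we determine the price of anarchy of the market of [1] to leading order. As in [1], the net load is known and storage has no losses, operating costs or power limits. We allow any number $M\ge2$ of firms and any finite convex generation cost, and we take bids to be continuous. Our contributions are as follows.

- Every mixed equilibrium has a savings ratio of at most $\ln\frac n{1-\sigma}+\frac e{e-1}$. A lower bound matches the leading term for all $n$ and all ownership structures (Theorem 1).
- For every ownership structure, the ratio can approach $H_n=1+\frac12+\dots+\frac1n$ with a quadratic cost, in a market that has a pure equilibrium. In that market, no price cap lets storage earn more than about $1/H_n$ of its marginal value.
- For a fixed system with a strictly convex differentiable cost, the bids of small firms with limiting unit income $\rho>0$ concentrate on $\rho,\rho/2,\dots,\rho/n$. The limiting ratio is at most $H_n$ (Theorem 2). This is a deterministic counterpart of the price dispersion in [9], [10].
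- A bound logarithmic in the number of periods holds when the batteries share a power-to-energy ratio and an efficiency. For strictly convex differentiable costs, settlement at marginal prices gives a bound in which the logarithm is multiplied by $2\sigma$ (Theorem 3).

We borrow two standard techniques: integrating over deviating bids [12], and examining the highest bid of a mixed equilibrium [13]. The steps specific to storage are Lemmas 3, 4 and 6.

Section II formulates the game, Section III contains the analysis, Section IV gives an example, and Section V concludes.

## II. Problem Formulation

### A. System Model

The system has the following components.

- **Net load.** The net load $d_k$, $k=1,\dots,K$, is known.
- **Conventional generation.** Supplying $g$ in one period costs $G(g)$, where $G:\mathbb R\to\mathbb R$ is convex. We represent a minimal output level by a finite cost of curtailing energy below it, rather than by the hard constraint of [1].
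- **Storage.** Firm $m=1,\dots,M$ has capacity $E_m>0$. Its stored energy follows a schedule $s_m\in E_m\mathcal X$, where
$$\mathcal X=\{s\in[0,1]^{K+1}: s_0=s_K=0\}.$$

The net charge, throughput and cost savings of a schedule $s$ are
$$p_k(s)=s_k-s_{k-1},\qquad \tau(s)=\sum_k\max\{p_k(s),0\},$$
$$B(s)=\sum_k\big[G(d_k)-G(d_k+p_k(s))\big].$$
The function $B$ is concave, and $\tau$ is convex and positively homogeneous.

### B. System Operator Optimization Problem

Given bids $c=(c_1,\dots,c_M)$, the operator solves
$$U(c)=\max_{s_m\in E_m\mathcal X}\ B\Big(\sum_m s_m\Big)-\sum_m c_m\tau(s_m).\tag{1}$$
A *dispatch rule* is a Borel selection of optimal solutions. We write $q_m(c)$ for the throughput that it assigns to firm $m$, and call the firm *dispatched* if $q_m(c)>0$.

### C. Game Model

The firms simultaneously choose $c_m\in[0,c_{\max}]$, where $c_{\max}>0$. Firm $m$ earns $u_m(c)=c_mq_m(c)$. An *equilibrium* is a Nash equilibrium in mixed strategies, which includes pure equilibria.

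## III. Formal Analysis

### A. Definitions

- The total capacity is $E=\sum_mE_m$, and the largest share is $\sigma=\max_mE_m/E$.
- The number of *peaks* is the largest $n$ for which there are periods $i_1<j_1<\dots<i_n<j_n$ with $d_{i_1}<d_{j_1}>d_{i_2}<\dots>d_{i_n}<d_{j_n}$.
- The optimal savings are $W^*=U(\mathbf 0)$. The profile in which all firms bid $b$ is $b\mathbf 1$.
- In an equilibrium, $\pi_m=\mathbb E\,u_m(c)$, $\Pi=\sum_m\pi_m$ and $\bar U=\mathbb E\,U(c)\ge0$. The expected savings are $W=\bar U+\Pi$.
- For given capacities and cap, $\mathrm{PoA}(n)$ is the supremum of $W^*/W$ over net loads with at most $n$ peaks, convex costs, dispatch rules and equilibria.
- A firm is *filled* if its schedule attains one of its upper bounds.
- The cost $G$ is *smooth* if it is strictly convex and differentiable.

### B. Assumptions

- There are at least two firms, so $\sigma<1$.
- Storage has value: $W^*>0$ and $n\ge1$.
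- Smoothness is assumed only where stated.

### C. Efficiency Theorem

Lemmas 1–6 prepare the upper bound of Theorem 1, and Lemma 7 prepares the lower bounds.

The *layers* of $s_m$ are the 0/1 schedules $\mathbb 1\{s_m>z\}$, $0\le z<E_m$. A layer is a sequence of *trades*, each consisting of a purchase and a later sale.

**Lemma 1.** *The function $U$ is convex, continuous and nonincreasing. Moreover:*

*(a) The throughput of firm $m$ in any optimal dispatch at $c$ is at most $q_m(b,c_{-m})$ for every $b<c_m$. For $b\le h$,*
$$U(b,c_{-m})-U(h,c_{-m})=\int_b^hq_m(t,c_{-m})\,dt.$$

*(b) For every optimal dispatch with aggregate $s$, there are prices $\lambda_k\in\partial G(d_k+p_k(s))$ such that each $s_m$ maximizes $-\lambda\cdot p-c_m\tau$ over $E_m\mathcal X$. If each $p_k(s')$ lies between $0$ and $p_k(s)$, then $B(s')\ge-\lambda\cdot p(s')$.*

*(c) Every layer of $s_m$ maximizes $-\lambda\cdot p-c_m\tau$ over $\mathcal X$.*

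*Proof.* The function $U$ is a maximum of affine functions of $c$, whose slopes are minus the throughputs. This gives the first claims and (a). The prices in (b) come from the subdifferential optimality condition for (1), which applies because $G$ is finite. The inequality follows from the monotonicity of $\partial G$. For (c), both $p(s_m)$ and $\tau(s_m)$ are integrals over $z$ of their values on the layers, and each layer occurs on an interval of positive length. ∎

We will improve layers by moving a purchase or a sale across periods in which the layer is idle. If it lands on an opposite action, the two cancel. Such a move preserves feasibility and does not increase $\tau$.

**Lemma 2.** *An equilibrium exists under a dispatch rule that selects the largest total payment among the optimal solutions. If $G$ is strictly convex, an equilibrium exists under every dispatch rule.*

*Proof.* We use the following result [14], [15]. A game with compact metric strategy sets and bounded Borel payoffs has a mixed equilibrium if the sum of the payoffs is upper semicontinuous and the game is uniformly payoff secure. The latter means that for all $m$, $c_m$ and $\varepsilon>0$ there is a bid $b$ such that each $c_{-m}$ has a neighborhood on which $u_m(b,\cdot)\ge u_m(c_m,c_{-m})-\varepsilon$.

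The optimal dispatches have a compact graph, so the largest total payment is upper semicontinuous and is attained by a Borel selection. If $G$ is strictly convex, the aggregate schedule is unique, and all optimal dispatches make the same payment $B-U$.

Security is trivial for $c_m=0$. For $b<c_m$, Lemma 1(a) gives
$$q_m(b,c'_{-m})\ge\frac{U(b,c'_{-m})-U(c_m,c'_{-m})}{c_m-b}.$$
The right side is continuous in $c'_{-m}$ and is at least $q_m(c)$ at $c_{-m}$. Since throughputs are bounded, any $b$ close enough to $c_m$ suffices. ∎

**Lemma 3.** *If $c_m>0$, then $q_m(c)\le nE_m$.*

*Proof.* Otherwise some layer of firm $m$ has $n+1$ consecutive trades $(i_t,j_t)$. Neither dropping a trade nor merging two can improve it, so $\lambda_{j_t}$ exceeds both $\lambda_{i_t}$ and $\lambda_{i_{t+1}}$ by at least $c_m$.

Let $I_t$ be the maximal interval containing $i_t$ on which $\lambda\le\lambda_{i_t}$. Let $J_t$ be the maximal interval containing $j_t$ on which $\lambda\ge\lambda_{j_t}$. Consecutive members of $I_1,J_1,I_2,\dots$ have disjoint price ranges, so they occur in this order in time.

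Consider any layer of any firm. If it enters $J_t$ empty, it is idle there, since its first purchase could be moved to the cheaper period just before $J_t$. Hence its net charge on $J_t$ is nonpositive. If it sells in $J_t$, it must enter full. It must also leave empty, since a final purchase could be moved to the cheaper period just after $J_t$. One layer does sell in $J_t$, so the aggregate net charge on $J_t$ is negative.

Symmetrically, a layer that enters $I_t$ full is idle there, and a layer that buys in $I_t$ enters empty and leaves full. The aggregate net charge on $I_t$ is therefore positive.

Choose $i'_t\in I_t$ and $j'_t\in J_t$ with aggregate charges $p_{i'_t}>0>p_{j'_t}$. Since $\lambda_{i'_t}<\lambda_{j'_t}$, convexity gives $d_{i'_t}+p_{i'_t}\le d_{j'_t}+p_{j'_t}$, so $d_{i'_t}<d_{j'_t}$. Likewise $d_{i'_{t+1}}<d_{j'_t}$. The net load thus has $n+1$ peaks, a contradiction. ∎

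The next lemma compares a price cut by all firms with a price cut by just one.

**Lemma 4.** *If all bids in $c$ are at most $h\le c_{\max}$, then for every firm $m$ and every $b\in[0,h]$,*
$$U(b\mathbf 1)\le U(c)+\frac E{E_m}\int_b^hq_m(t,c_{-m})\,dt.$$

*Proof.* Put $\alpha=E_m/E$. Let $(s_l)$ be optimal at $(h,c_{-m})$, with aggregate $s$. Let $s^*$ be an optimal aggregate at $b\mathbf 1$, so that $U(b\mathbf 1)\le B(s^*)-b\tau(s^*)$.

At the bids $(b,c_{-m})$, give firm $m$ the schedule $\alpha s^*$, and give each $l\ne m$ the schedule
$$(1-\alpha)s_l+\frac{E_l}Es_m\ \in\ (1-\alpha)E_l\mathcal X+\alpha E_l\mathcal X=E_l\mathcal X.$$
The aggregate is $\alpha s^*+(1-\alpha)s$. Since $c_l\le h$, the payment is at most
$$\alpha b\tau(s^*)+(1-\alpha)\Big[h\tau(s_m)+\sum_{l\ne m}c_l\tau(s_l)\Big].$$
Concavity of $B$ yields $U(b,c_{-m})\ge\alpha U(b\mathbf 1)+(1-\alpha)U(h,c_{-m})$. The claim follows from Lemma 1(a) and $U(h,c_{-m})\le U(c)$. ∎

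**Lemma 5.** *Consider an equilibrium in which all $\pi_m$ are positive, and let $h>0$ be the largest point in the supports of the bids. For every $\varepsilon>0$, with positive probability some firm $m$ with $c_m>h-\varepsilon$ bids highest and is dispatched, and all other firms are filled.*

*Proof.* For $c_l>0$, let $q_l^-(c)=\lim_{b\uparrow c_l}q_l(b,c_{-l})\ge q_l(c)$. Slightly lowering an equilibrium bid is not profitable, so $q_l^-=q_l$ almost surely on $\{c_l>0\}$.

Suppose that firm $m$ is dispatched, $c_m>0$, and a firm $l\ne m$ with $c_l\le c_m$ is not filled. A small multiple of $s_m$ can then be transferred from $m$ to $l$ without increasing the payment. By optimality the payment is unchanged. This forces $c_l=c_m$ and a strict increase in the throughput of $l$. Lemma 1(a) then gives $q_l^-(c)>q_l(c)$, an event of probability zero.

It remains to find a dispatched highest bidder near $h$. Payoffs are bounded by some $Q$, and an undispatched firm earns nothing. So at almost every one of its equilibrium bids, firm $m$ is dispatched with probability at least $\pi_m/Q$. If some firm has an atom at $h$, choose that firm and that bid. Otherwise choose a firm whose support contains $h$. The probability that a rival bids above $b$ tends to zero as $b\uparrow h$, so it is eventually below $\pi_m/Q$. ∎

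**Lemma 6.** *Suppose that all bids are positive, firm $m$ is dispatched, and all other firms are filled. Then $U(b\mathbf 1)\ge(E-E_m)(c_m-b)$ for $0\le b\le c_m$.*

*Proof.* Let $R=\max_{i<j}(\lambda_j-\lambda_i)$, and call a pair $i<j$ *tight* if it attains $R$. Every trade of a layer gains at least its owner's bid, so $R\ge c_m$.

If $(i,j)$ is tight, no price before $i$ is below $\lambda_i$, and no price after $j$ is above $\lambda_j$. Since bids are positive, no layer sells at $i$ or buys at $j$.

We claim that every nonzero layer buys at some $i'$ and sells at some $j'$ with $(i',j')$ tight, though not necessarily in the same trade. If its owner bids at least $R$, each of its trades is tight. Otherwise, fix a tight pair $(i,j)$ with $j-i$ minimal, so that $\lambda_i<\lambda_k<\lambda_j$ for $i<k<j$.

The layer is full just after $i$. If not, we could move its first purchase in $(i,j]$ to $i$, or add the profitable trade $(i,j)$ if there is no such purchase. It is also full just before $j$, since otherwise its last sale before $j$ could be moved to $j$. Its last purchase $i'\le i$ has price $\lambda_i$, or moving it to $i$ would help. Likewise, its first sale $j'\ge j$ has price $\lambda_j$. This proves the claim.

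The nonzero layers have total thickness $X\ge E-E_m$. Replace each by its single trade $(i',j')$, and let $s'$ be the new aggregate. This dispatch is feasible and has total throughput $X$. We have kept only actions of the original layers, in periods in which no layer acts in the opposite direction. Hence each $p_k(s')$ lies between $0$ and the original net charge, and Lemma 1(b) gives $B(s')\ge RX$. Therefore $U(b\mathbf 1)\ge X(R-b)\ge(E-E_m)(c_m-b)$. ∎

**Lemma 7.** *Let $E=1$. Suppose either that $P_j(x)=a_j-2x$ with $a_j>0$ for all $j=1,\dots,n$, or that all $P_j:[0,1]\to(0,1]$ are nonincreasing. There is a system with $n$ peaks in which (1) splits into $n$ markets. Each firm can supply up to its capacity in each market, and market $j$ has marginal savings $P_j$. In the first case, $G(g)=g^2/2$.*

*Proof.* Take $K=2n$. Suppose that every price attainable in periods $2j-1,2j$ exceeds every price attainable later. Then no layer is full after period $2j$, since its next sale could be moved to $2j$. The problem splits, with marginal savings $G'(d_{2j}-x)-G'(d_{2j-1}+x)$.

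In the first case, choose $d_{2j}=d_{2j-1}+a_j$ and $d_{2j+2}<d_{2j-1}-2$. In the second, choose $d_{2j-1}=10(n-j)$ and $d_{2j}=d_{2j-1}+3$. With $v_j=2(n-j)+1$, set
$$G'(d_{2j-1}+x)=v_j-\tfrac12P_j(x),\qquad G'(d_{2j}-x)=v_j+\tfrac12P_j(x)$$
for almost all $x\in[0,1]$. Extend $G'$ monotonically, keeping it within $\frac12$ of $v_j$ on $[d_{2j-1}-2,\,d_{2j}+2]$. ∎

We can now state the main result.

**Theorem 1.** *For any capacities of $M\ge2$ firms and any cap, let $L=\ln\frac n{1-\sigma}$. Then*
$$H_n\le\mathrm{PoA}(n)\le L+\frac e{e-1}.$$
*The lower bound is approached by all equilibria of a family of markets that have quadratic costs and a pure equilibrium. If $L\ge3$, then also $\mathrm{PoA}(n)\ge L-2\ln L-3$.*

*Proof.* **Upper bound.** Fix an equilibrium, and let $h$ be the largest point in its supports. Choose $m$ minimizing $\pi_m/E_m$, and put $w=E\pi_m/E_m\le\Pi$. No fixed bid $t>0$ earns firm $m$ more than $\pi_m$. Together with Lemma 3, this gives
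$$\frac E{E_m}\,\mathbb E\,q_m(t,c_{-m})\le\min\{nE,w/t\}.\tag{2}$$
Taking expectations in Lemma 4,
$$U(b\mathbf 1)\le\bar U+\int_b^h\min\{nE,w/t\}\,dt,\qquad0\le b\le h.\tag{3}$$
If $w=0$, then $b=0$ gives $W^*\le\bar U\le W$. Assume $w>0$, and put $y=(1-\sigma)Eh/w$.

By Lemma 3, $w\le nEh$, so the integral at $b=0$ equals $w+w\ln(nEh/w)$. Since $W\ge\bar U+w$,
$$W^*-W\le w(L+\ln y).\tag{4}$$
If $y\le1$, this is at most $WL$, and we are done.

Let $y>1$. All profits are positive, so all bids are positive almost surely. Lemmas 5 and 6, with $\varepsilon\to0$, give $U(b\mathbf 1)\ge(1-\sigma)E(h-b)$ for $b<h$. Substituting $b=h/y$ in (3) yields $w(y-1)\le\bar U+w\ln y$. Hence
$$W\ge w(y-\ln y)\ge(e-1)\,w\ln y,$$
because $y\ge e\ln y$. Combining this with (4) and $w\le W$ gives $W^*-W\le W\big(L+\frac1{e-1}\big)$, as required.

**First lower bound.** By a change of units, let $E=1$. Multiplying $G$ by a small constant is equivalent to raising the cap, so the cap may be taken as large as needed. Apply Lemma 7 with $a_1=A+3$ and $a_j=A/j$ for $j\ge2$, where $A\ge2n$.

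A firm that bids below $A+1$ sells its whole capacity in market 1, so $\pi_m\ge(A+1)E_m$. A firm that bids $0<b\le A/2$ sells in at most $A/b$ markets and earns at most $AE_m$. Thus all equilibrium bids exceed $A/2$ almost surely, and only market 1 is served. It follows that $W\le A+3$, whereas $W^*\ge\sum_j(a_j-1)\ge AH_n-n$. Now let $A\to\infty$.

The profile $(A+1)\mathbf 1$ is a pure equilibrium. A bid in $(A/2,A+1)$ adds no sales, and lower bids were treated above. A bid of $A+1+t$ with $t>0$ earns $(A+1+t)\max\{E_m-t/2,0\}\le(A+1)E_m$.

**Second lower bound.** Put $\delta=1-\sigma$. If $\delta\ge L^{-2}$, then $H_n\ge\ln n\ge L-2\ln L$. Otherwise put $x_0=\delta L<1/L$ and $z=\delta(L-2)$. Apply Lemma 7 with
$$P_1(x)=\begin{cases}1,&x\le x_0,\\ z/x,&x>x_0,\end{cases}\qquad P_j(x)=z/j\quad(j\ge2).$$
Lemma 2 supplies an equilibrium.

By bidding just below 1, the largest firm earns arbitrarily close to $x_0-\delta>z$ or more. At a bid $0<b\le z/x_0$, it sells at most $z/b$ in total. It therefore bids above $z/x_0$ almost surely. Market 1 then trades at most $x_0$, and every other market trades at most $\delta$. Consequently,
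$$W\le x_0+\delta z\ln n\le x_0(1+1/L),$$
$$W^*=x_0+z\ln(1/x_0)+z(H_n-1)\ge z(L-\ln L).$$
The ratio is at least $\frac{L-2}{L+1}(L-\ln L)\ge L-\ln L-3$. ∎

Thus $\mathrm{PoA}(n)=(1+o(1))L$ as $L\to\infty$, uniformly over ownership structures. Since $H_n>\ln n+0.577$,
$$H_n\le\mathrm{PoA}(n)<H_n+1.7\qquad\text{whenever }\sigma\le\tfrac12.$$
In this range, mixed equilibria add less than 1.7 to the worst case of pure equilibria.

The first construction also limits income. In that market, no bid earns more than $A+3$ per unit of capacity, while the marginal value of capacity is $\sum_j(a_j-2)\ge AH_n-2n$. Under every cap, storage collects at most about $1/H_n$ of its marginal value.

Finally, (2) and (3) only require that no fixed bid be a profitable deviation. Taking $h=c_{\max}$ and using $w\le\Pi\le nEc_{\max}$, every coarse correlated equilibrium satisfies $W^*-W\le\Pi\ln(nEc_{\max}/\Pi)$, read as zero when $\Pi=0$.

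### D. Many Small Firms

Let $G$ be smooth, and let $\mu_c$ be the probability measure that puts mass $E_m/E$ on $c_m$. On the box $\Lambda=\prod_k[G'(d_k-E),G'(d_k+E)]$, define
$$C(\lambda)=\sum_k\sup_p\,[\lambda_kp+G(d_k)-G(d_k+p)],\qquad T_b(\lambda)=\max_{s\in\mathcal X}\,[-\lambda\cdot p(s)-b\tau(s)].$$
We have $B(s)\le C(\lambda)-\lambda\cdot p(s)$, with equality at an optimal dispatch and its prices. By Lemma 1(b),
$$U(c)=\min_{\lambda\in\Lambda}\Big[C(\lambda)+E\int T_b(\lambda)\,d\mu_c(b)\Big],\tag{5}$$
and the market prices attain the minimum. Since $C$ is strictly convex, the minimizer is unique for any probability measure in place of $\mu_c$. By the maximum theorem, it is continuous in that measure under weak convergence.

**Theorem 2.** *Fix a net load with $n$ peaks, a smooth cost, $E$ and $c_{\max}$. Consider any sequence of ownership structures with $\sigma\to0$, and any equilibria. Then*
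$$\limsup W^*/W\le H_n,$$
*and no smaller constant holds for all such systems.*

*Moreover, every subsequence has a further subsequence along which the prices and $\mu_c$ converge in probability to deterministic limits $\lambda^*$ and $\mu$, and $\Pi/E$ converges to some $\rho$. If $\rho>0$, then $\mu$ is supported on $\{\rho,\rho/2,\dots,\rho/n\}$.*

*Proof.* Pass to a subsequence along which $\mathbb E\mu_c$ converges weakly to some $\mu$. Bids are independent, so $\int f\,d\mu_c$ has variance at most $\sigma\|f\|_\infty^2$ for continuous $f$. Hence $\mu_c\to\mu$ in probability, and the prices converge in probability to the minimizer $\lambda^*$ for $\mu$. A unilateral deviation moves mass at most $\sigma$, so the same holds uniformly over such deviations.

Let $N(b,\lambda)$ be the largest number of trades in a 0/1 schedule attaining $T_b(\lambda)$, and write $N(b)=N(b,\lambda^*)$. There are finitely many 0/1 schedules, so one that is optimal sufficiently near $(b,\lambda)$ is optimal at $(b,\lambda)$. Thus $N(\cdot,\cdot)$ is upper semicontinuous. For $b>0$, $-N(b)$ is the left derivative of $T_b(\lambda^*)$, and so is left-continuous. Put $\rho=\max_{0\le b\le c_{\max}}bN(b)$.

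For all but finitely many $b\in(0,c_{\max}]$, every optimal 0/1 schedule at $(b,\lambda^*)$ has $N(b)$ trades. By Lemma 1(c), a firm that deviates to such a bid has throughput $E_mN(b)$ with probability tending to one. Left-continuity and Lemma 3 give $N\le n$ on $(0,c_{\max}]$ and $\liminf\Pi/E\ge\rho$.

Conversely, $q_m\le E_mN(c_m,\lambda)$. Upper semicontinuity and the portmanteau theorem give
$$\limsup\Pi/E\le\int bN(b)\,d\mu(b)\le\rho.$$
Hence $\Pi/E\to\rho$, and $bN(b)=\rho$ for $\mu$-almost every $b$. This proves the claim about the support.

By (5), $W^*\le C(\lambda^*)+ET_0(\lambda^*)$, and $\bar U\to C(\lambda^*)+E\int T_b(\lambda^*)\,d\mu$. Since $N(t)$ is an integer that is at most $\min\{n,\rho/t\}$,
$$W^*-\lim\bar U\le E\int_0^{c_{\max}}N(t)\,dt\le E\sum_{j=1}^n\frac\rho j=H_n\lim\Pi.$$
Thus $W^*\le H_n\lim W$. The quadratic markets of Theorem 1 do not depend on ownership, so the constant is sharp. ∎

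### E. Power Limits, Losses and Marginal Pricing

In the *extended model*, all firms share a per-period power-to-energy ratio $\beta\in(0,1]$ and an efficiency $\eta\in(0,1]$. The set $\mathcal X$ becomes the polytope
$$0\le x_k^\pm\le\beta,\quad 0\le s_k\le1,\quad s_k=s_{k-1}+\eta x_k^+-x_k^-,\quad s_0=s_K=0,$$
with $p_k=x_k^+-x_k^-$ and $\tau=\sum_kx_k^+$. This is the usual convex model, which does not forbid simultaneous charging and discharging.

Under *marginal pricing*, the bids and the dispatch are as before, but firm $m$ earns $-\lambda\cdot p(s_m)$. We continue to write $W$ for the expected savings.

**Theorem 3.** *In the extended model, let $\kappa=K/(1-\sigma)$.*

*(a) Every pay-as-bid equilibrium satisfies $W^*/W\le\frac e{e-1}(1+\ln\kappa)$.*

*(b) If $G$ is smooth, an equilibrium under marginal pricing exists, and every such equilibrium satisfies $W^*/W\le2+2\sigma\ln(2\kappa)$. In the model of Section II, this holds with $\kappa=n/(1-\sigma)$.*

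*Proof.* Lemmas 1(a), 1(b), 2, 4 and 5 and formula (5) do not use layers, and their proofs are unchanged. Lemma 3 is replaced by $q_m\le K\beta E_m$. A filled firm has $q_m\ge\beta E_m$.

Under marginal pricing, the payoff is $c_mq_m+E_mT_{c_m}(\lambda)$. The added term is nonnegative and continuous in $c$, and an undispatched firm still earns nothing. So the proofs of Lemmas 2 and 5 apply to this rule too. Under both rules, (2) holds with $K\beta$ in place of $n$, and both $\bar U$ and $\Pi$ are at most $W$. Define $m$, $w$ and $h$ as in Theorem 1. We may assume $h>0$, since zero bids give $W=W^*$.

Suppose $w>0$, and take a profile from Lemma 5, with highest bidder $l$. Rescale $s_l$ until it attains an upper bound of $\mathcal X$. The result has throughput at least $\beta$ and a nonnegative value of $-\lambda\cdot p-c_l\tau$. Hence $T_b(\lambda)\ge\beta(c_l-b)$ for $b\le c_l$. Every other firm $l'$ is filled, so
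$$-\lambda\cdot p(s_{l'})=E_{l'}T_{c_{l'}}(\lambda)+c_{l'}q_{l'}\ge\beta E_{l'}c_l.$$
The corresponding term for $l$ is nonnegative. Summing, applying Lemma 1(b) and letting $\varepsilon\to0$ gives $W^*\ge\beta(1-\sigma)Eh$. Therefore
$$\int_0^h\min\{K\beta E,w/t\}\,dt\le w+w\ln\frac{\kappa W^*}w.\tag{6}$$
This also holds for $w=0$, with the right side read as zero.

(a) Lemma 4 and (6) give
$$W^*-W\le w\ln\kappa+w\ln(W^*/w)\le W\ln\kappa+W^*/e,$$
which rearranges to the claim.

(b) Let $\lambda'$ be the prices at $(0,c_{-m})$. By (5),
$$W^*\le C(\lambda')+ET_0(\lambda')\le U(0,c_{-m})+(E-E_m)T_0(\lambda').$$
A zero bid earns firm $m$ the amount $E_mT_0(\lambda')$, so $\mathbb E\,T_0(\lambda')\le w/E$. With $\alpha=E_m/E\le\sigma$, Lemma 1(a), (2) and (6) give
$$W^*\le\bar U+\alpha\Big(w+w\ln\frac{\kappa W^*}w\Big)+(1-\alpha)w\le W+w+\sigma w\ln\frac{\kappa W^*}w.$$
The last expression increases with $w$ on $[0,W]$. Hence $r=W^*/W$ satisfies $r\le2+\sigma\ln(\kappa r)$. Using $\ln r\le\ln2+(r-2)/2$, we obtain $(r-2)(1-\sigma/2)\le\sigma\ln(2\kappa)$, and the bound follows.

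In the model of Section II, the same proof applies with $\beta=1$ and, by Lemma 3, with $n$ in place of $K$. ∎

## IV. Illustrative Example

Consider a day with two peaks and a quadratic cost, obtained from Lemma 7 with $P_1(x)=62-2x$ and $P_2(x)=31-2x$. It is optimal to cycle all capacity twice. This saves $W^*=91$, and the marginal value of capacity is then $60+29=89$.

We apply Theorem 2. The income bound in its proof is attained in the limit, so capacity that bids $\rho/j$ completes $j$ cycles. All capacity therefore serves the first cycle, whose spread falls to 60.

Suppose that the cap does not bind. If the second spread were above 30, all firms would bid to cycle twice, which would lower it to 29. If it were below 30, none would, which would raise it to 31. It thus equals 30. Half of the capacity bids 60 and cycles once, and the other half bids 30 and cycles twice.

With a cap of 50, two cycles always pay more than one, and all capacity bids 29. With a cap of 20, all capacity bids the cap.

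**Table I.** Outcomes in the limit of small firms.

| Cap | Bids | Income $\rho$ | Savings $W$ |
|---|---|---|---|
| At least 62 | 60 and 30 | 60 | 76.25 |
| 50 | 29 | 58 | 91 |
| 20 | 20 | 40 | 91 |

Without a binding cap, about 16% of the value of storage is lost, although every firm is negligible. A suitable cap restores efficient dispatch here, but income stays well below the marginal value of 89.

## V. Conclusion

For ideal storage that bids one spread and is paid as bid, the price of anarchy is $\ln\frac n{1-\sigma}$ to leading order. Two firms of equal size already keep it bounded over all convex generation costs, and further entry improves the worst case by less than 1.7. A factor of $H_n$ can remain even when prices are stable and all firms are small, because a firm that lowers its bid to serve a less valuable cycle also lowers its pay on every other cycle. Marginal pricing weakens this link, and for smooth costs its bound carries the logarithm only in proportion to the largest share.

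We have not determined the exact price of anarchy for finitely many firms, or whether the bound for marginal pricing is tight. Our results concern equilibria, and do not bound welfare along the best-response cycles of [1]. Extending them to firms with different technologies or private operating costs would require a replacement for Lemma 4.

## References

[1] A. Navon, J. Belikov, A. Orda, and Y. Levron, "On the stability of strategic energy storage operation in wholesale electricity markets (extended version)," arXiv:2402.02428, 2024.

[2] J. Cruise, L. Flatley, and S. Zachary, "Impact of storage competition on energy markets," *Eur. J. Oper. Res.*, vol. 269, 2018.

[3] Q. Huang, Y. Xu, and C. Courcoubetis, "Strategic storage operation in wholesale electricity markets: A networked Cournot game analysis," *IEEE Trans. Netw. Sci. Eng.*, vol. 8, 2021.

[4] J. Anunrojwong, S. R. Balseiro, O. Besbes, and B. Xu, "Battery operations in electricity markets: Strategic behavior and distortions," arXiv:2406.18685.

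[5] Z. Jiang, X. Nie, and S. Skoulakis, "The welfare gap of strategic storage: Universal bounds and price non-linearity," arXiv:2602.19660, 2026.

[6] N. Fabra, N.-H. von der Fehr, and D. Harbord, "Designing electricity auctions," *RAND J. Econ.*, vol. 37, 2006.

[7] I. Caragiannis, Z. Jiang, and S. Skoulakis, "Rethinking pricing in energy markets: Pay-as-bid vs pay-as-clear," arXiv:2507.06035, 2025.

[8] M. Babaioff, R. Paes Leme, and B. Sivan, "Price competition, fluctuations, and welfare guarantees," arXiv:1411.2036, 2014.

[9] E. C. Prescott, "Efficiency of the natural rate," *J. Polit. Econ.*, vol. 83, 1975.

[10] J. D. Dana, "Equilibrium price dispersion under demand uncertainty: The roles of costly capacity and market structure," *RAND J. Econ.*, vol. 30, 1999.

[11] G. Federico and D. Rahman, "Bidding in an electricity pay-as-bid auction," *J. Regul. Econ.*, vol. 24, 2003.

[12] T. Roughgarden, V. Syrgkanis, and É. Tardos, "The price of anarchy in auctions," *J. Artif. Intell. Res.*, vol. 59, 2017.

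[13] D. M. Kreps and J. A. Scheinkman, "Quantity precommitment and Bertrand competition yield Cournot outcomes," *Bell J. Econ.*, vol. 14, 1983.

[14] P. J. Reny, "On the existence of pure and mixed strategy Nash equilibria in discontinuous games," *Econometrica*, vol. 67, 1999.

[15] P. K. Monteiro and F. H. Page, "Uniform payoff security and Nash equilibrium in compact games," *J. Econ. Theory*, vol. 134, 2007.
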